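# Profile and conditional empirical likelihood in M-type regression with proportionally many nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limit law of the profile empirical likelihood (EL) ratio for one coefficient of an M-type linear regression when the number $p$ of nuisance parameters satisfies $p/n\to\kappa\in(0,1)$. The covariates are normal, and the errors are continuous and independent of them. The loss is convex with a unique minimizer and a bounded, piecewise smooth score, which may have jumps. The limit is $c_P\chi_1^2$ with an explicit constant, even when $\kappa>1/2$ and the usual convex hull condition fails. The constant is zero exactly for piecewise linear losses, such as that of quantile regression. For every other loss in the class, a factor computed from the data restores the $\chi^2_1$ limit. Kim's conditional EL, which is equivalent to the profile EL in fixed dimension, has its own scaled chi-square limit for Lipschitz scores and diverges if the score has a jump. A modified conditional EL has a $\chi_1^2$ limit for the whole class. Least squares is treated separately under a fourth moment condition.

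## 1 Introduction

Much of the appeal of empirical likelihood (EL) is that nuisance parameters can be maximized out, as from a parametric likelihood, leaving a chi-square statistic that needs no variance estimate [17, 18]. Kim [13] develops this analogy for M-type linear regression with a possibly discontinuous score. After the parameters are orthogonalized, profiling can be replaced by a conditional EL that holds the nuisance parameters at their estimates. That equivalence is for fixed dimension, and [13] leaves increasing dimension to later work. We determine what the two statistics become when the nuisance parameters are a positive fraction of the sample size.

Limit theorems for ordinary EL ratios in growing dimension require $p/n\to0$ [1, 6, 12], and the extension to estimating equations in [14] allows slow polynomial growth. Chang et al. [4] observe that the existing analysis of the profile ratio does not extend to high dimension, and they replace it by a projected statistic under sparsity. There is also a known barrier: the EL of the full true parameter is typically zero once $p/n$ exceeds $1/2$ [21].

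Two results in the proportional regime are closest to ours. Sur, Chen and Candès [19] obtain a rescaled chi-square law for the parametric likelihood ratio in logistic regression with normal covariates. Matsushita and Otsu [15] show that jackknife EL loses its chi-square limit in least squares with many covariates, and they correct it. We know of no earlier limit law for the profile EL of a general M-estimator in this regime.

Our results assume normal covariates with arbitrary mean and nonsingular covariance, and i.i.d. continuous errors independent of them. No sparsity is assumed. For a convex loss with a unique minimizer and a bounded, piecewise smooth score, we prove that the profile statistic tends to $c_P\chi^2_1$, where

$$
c_P=\frac{E[\Lambda(1-\Lambda)]}{E\Lambda}\cdot\frac{E S^2}{E[S^2(1-\Lambda)^2]}. \tag{1}
$$

Here $S$ and $\Lambda\in[0,1]$, defined in Section 2, represent the limiting fitted score and leverage of an observation.

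In quantile regression every leverage is $0$ or $1$. The profile statistic then tends to zero, while the conditional statistic tends to infinity. In least squares, with four error moments, both tend to $(1-\kappa)^{-1}\chi^2_1$. We also give corrections that recover the $\chi_1^2$ law. Non-normal designs and heteroscedastic errors are not covered.

The main step is an expansion of the profiled estimating equation that is uniform over all weights with bounded EL ratio. It holds even when the score jumps, because we differentiate along the graph of the subdifferential. The expansion involves a matrix that depends on the design through the fitted residuals. We evaluate it by concentration that is uniform over all possible leverages.

Section 2 defines the statistics and describes the limiting fit. Section 3 gives the limit laws, and Section 4 gives the corrections and their power. Proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix and the $L^2$ norm of a random variable. The coordinatewise product is $a\circ b$, the restriction of $a$ to an index set $I$ is $a_I$, and $\mathbf 1$ is the vector of ones. Positive constants $c$ and $C$ do not depend on $n$, and "w.h.p." means with probability tending to one.

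## 2 Empirical likelihood for an M-type regression coefficient

We observe

$$y_i=x_i^\top\beta_{10}+z_i\beta_{20}+e_i,\qquad i=1,\dots,n,$$

where $x_i=(1,\xi_i^\top)^\top\in\mathbb R^p$ and the scalar $\beta_{20}$ is of interest. Let $\rho$ be a convex loss with subdifferential $\partial\rho$ and right derivative $\psi$.

**Condition 1** *The vectors $(\xi_i^\top,z_i)$ are i.i.d. normal. Their mean and nonsingular covariance may depend on $n$. Also $p/n\to\kappa\in(0,1)$.*

**Condition 2** *The $e_i$ are i.i.d. copies of a variable $e$ with a fixed continuous distribution, and they are independent of the covariates.*

**Condition 3** *The only minimizer of $\rho$ is $0$. The score $\psi$ is bounded, and it is continuously differentiable outside a finite set $\mathcal J$.*

Condition 3 covers the Huber, log-cosh and quantile losses and their sums. No moments of $e$ are required.

The profile EL is the nonparametric likelihood of the M-functional:

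$$
\bar L_E(\beta_2)=\sup\Big\{\prod\pi_i \;\Big|\; \pi_i\ge0,\ \sum\pi_i=1,\ \ (\beta_1,\beta_2)\in\operatorname*{argmin}_{b_1,b_2}\sum\pi_i\rho(y_i-x_i^\top b_1-z_ib_2)\text{ for some }\beta_1\Big\}.
$$

Put $\overline W(\beta_2)=-2\log\{n^n\bar L_E(\beta_2)\}$. For continuous $\psi$ this is the usual profile statistic. At a jump it allows the score to be any subgradient. We use this convention in place of the tolerance $\epsilon_n$ of [13], and our profile results for discontinuous scores refer to it.

Let $V\subset\mathbb R^n$ be the column space of $X=(x_1,\dots,x_n)^\top$. Let $P$ be the projection on $V$, and put $M=I-P$ and $z^*=Mz$. Let $\tilde\beta_2$ and $\tilde r$ be the coefficient of $z$ and the residual vector in the unrestricted M-fit. For $m\in\mathbb R^n$ define

$$\mathcal W(m)=-2\log\sup\Big\{\prod n\pi_i\;\Big|\;\pi_i\ge0,\ \sum\pi_i=1,\ \sum\pi_im_i=0\Big\}.$$

If the orthogonalized nuisance parameter is held at its estimate, the residuals at $\beta_2$ are $\tilde r+(\tilde\beta_2-\beta_2)z^*$. The conditional statistic of [13, equation (21)], with zero tolerance and normalized by $n^{-n}$, is therefore

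$$\widetilde W(\beta_2)=\mathcal W(m),\qquad m_i=\psi\{\tilde r_i+(\tilde\beta_2-\beta_2)z_i^*\}\,z_i^*. \tag{2}$$

The fit under the hypothesis $\beta_2=\beta_{20}$ has residuals $\hat r$ and scores $\hat s$ characterized by

$$\hat r\in y-z\beta_{20}+V,\qquad \hat s\in V^\perp,\qquad \hat s_i\in\partial\rho(\hat r_i).$$

The scores $\tilde s$ of the unrestricted fit are defined in the same way. If residuals or scores are not unique, we take those of smallest norm. With $\sigma_z^2=\operatorname{Var}(z_i\mid x_i)$, put

$$Z_n=z^\top\hat s/(\sigma_z\|\hat s\|).$$

Given $(X,e)$ with $\hat s\neq0$, this variable is standard normal.

For $\gamma>0$, every real $t$ has a unique representation $t=r+\gamma s$ with $s\in\partial\rho(r)$. Write $r=r_\gamma(t)$ and $s=s_\gamma(t)$. Both $r_\gamma$ and $\gamma s_\gamma$ are nondecreasing and 1-Lipschitz. Define

$$\ell_\gamma(t)=\frac{\gamma\psi'(r)}{1+\gamma\psi'(r)}\ \text{ if } r=r_\gamma(t)\notin\mathcal J,\qquad \ell_\gamma(t)=1\ \text{ otherwise}.$$

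Outside a finite set, $\ell_\gamma$ is continuous and equals $\gamma s_\gamma'$. Let $G\sim N(0,1)$ be independent of $e$. For $\mu\in\mathbb R$ and $\alpha,\gamma>0$ set

$$T=e-\mu+\alpha G,\qquad R=r_\gamma(T),\qquad S=s_\gamma(T),\qquad \Lambda=\ell_\gamma(T),$$

and consider the equations

$$ES=0,\qquad E\Lambda=\kappa,\qquad \gamma^2ES^2=\kappa\alpha^2. \tag{3}$$

**Lemma 1** *Assume Conditions 1–3. Then (3) has exactly one solution $(\mu,\alpha,\gamma)$. At this solution, the empirical law of $(e_i,\hat r_i,\hat s_i)$ converges weakly in probability to the law of $(e,R,S)$.*

From now on $T$, $R$, $S$ and $\Lambda$ refer to this solution.

**Remark 1** Systems of the form (3) are due to El Karoui et al. [9] and were established under various conditions in [8, 20]. Bellec and Koriyama [2] prove existence and uniqueness through a problem with a cone constraint in $L^2$, and that cone also appears in our argument. We do not claim the system as new. We include a proof because we need an intercept and the law of the scores at the jumps of $\psi$.

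## 3 Inference with proportionally many nuisance parameters

### 3.1 Profile empirical likelihood

**Theorem 1** *Assume Conditions 1–3, and define $c_P$ by (1). Then*

$$\overline W(\beta_{20})=c_PZ_n^2+o_p(1),\qquad\text{so that}\qquad \overline W(\beta_{20})\to c_P\chi_1^2 .$$

*The constant $c_P$ is finite, and it is zero if and only if $\psi$ is a step function.*

**Remark 2** For $\kappa>1/2$, Wendel's theorem [22], applied to the centered covariates, shows that w.h.p. the origin is outside the convex hull of the estimating functions at the true parameter. The full true parameter then has zero EL. The usual proof of Wilks' theorem, including that in [13], subtracts two expansions of the log EL around that point and so is unavailable. Theorem 1 shows that the profile ratio nevertheless remains bounded in probability.

**Remark 3** For Huber's loss with threshold $k$, let $\omega=E[S^2;|R|>k]/ES^2$. Then

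$$c_P=\frac{1+\gamma}{1-\omega+\omega(1+\gamma)^2}.$$

The test calibrated by $\chi_1^2$ is liberal if $\omega<1/(2+\gamma)$ and conservative if $\omega>1/(2+\gamma)$.

One might expect $c_P$ to approach one as $\kappa$ decreases. A jump in the score prevents this.

**Proposition 1** *Assume Conditions 2 and 3. Suppose that $E\psi(e)=0$ and that $e$ has a uniformly continuous density $f$ with $f(0)>0$. Then*

$$\lim_{\kappa\downarrow0}c_P=\frac{\int f(r)\psi'(r)\,dr}{\int f\,d\psi}.$$

The denominator is the slope $b_1$ in Condition 3 of [13]. The limit is the share of that slope which comes from the continuous part of $\psi$.

### 3.2 Conditional empirical likelihood

**Theorem 2** *Assume Conditions 1–3.*

*(i) If $\psi$ is Lipschitz, then $\widetilde W(\beta_{20})\to c_C\chi_1^2$, where*

$$c_C=\frac{1-\kappa}{\kappa^2}\Big(E\frac{\Lambda}{1-\Lambda}\Big)^2.$$

*(ii) If $\psi$ has a jump, then $\widetilde W(\beta_{20})\to\infty$ in probability.*

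**Corollary 1** *In Theorem 2(i), $c_C>(1-\kappa)^{-1}$. If $\psi$ is also odd, and concave on $(0,\infty)$, then*

$$c_P<(1-\kappa)^{-1}<c_C .$$

Thus orthogonality no longer makes conditioning equivalent to profiling for the Huber, log-cosh or quantile losses. The equivalence does survive for least squares, although the common limit is not $\chi_1^2$.

**Theorem 3** *Assume Conditions 1 and 2, with $Ee^4<\infty$ and $\rho(t)=t^2/2$. Then $\overline W(\beta_{20})$ and $\widetilde W(\beta_{20})$ both equal $(1-\kappa)^{-1}Z_n^2+o_p(1)$.*

**Remark 4** The factor in Theorem 3 is the formal value of $c_P$ and $c_C$ at $\Lambda\equiv\kappa$. It reflects the downward bias of the sandwich variance estimator with many covariates [3].

## 4 Corrected statistics and local power

Let $\check z$ minimize $\sum_{\hat r_i\notin\mathcal J}\psi'(\hat r_i)u_i^2$ over those $u\in z+V$ that satisfy $u_i=0$ whenever $\hat r_i\in\mathcal J$. This is a weighted least squares residual, with infinite weight where the fitted residual lies in $\mathcal J$. Define

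$$\hat c=\frac{\|z^*\|^2}{n-p}\cdot\frac{\|\hat s\|^2}{\|\hat s\circ\check z\|^2},\qquad W^*=\Big(1-\frac pn\Big)\,\mathcal W(\hat s\circ z^*).$$

Neither quantity requires solving (3) or estimating a density. Apart from its scale factor, $W^*$ differs from (2) only in fitting the nuisance parameter under the hypothesis.

**Theorem 4** *Assume Conditions 1–3.*

*(i) $W^*=Z_n^2+o_p(1)$. If $\psi$ is not a step function, then $\hat c$ is well defined w.h.p., $\hat c\to c_P$ in probability, and $\overline W(\beta_{20})/\hat c=Z_n^2+o_p(1)$.*

*(ii) Suppose also that $e$ has an absolutely continuous density with finite Fisher information. Let the true coefficient be $\beta_{20}+h/(\sigma_z\sqrt n)$ for fixed $h$. Then the corrected statistics in (i) converge to the noncentral $\chi_1^2$ law with noncentrality $h^2\kappa/\alpha^2$. If $\psi$ is a step function, $\overline W(\beta_{20})$ still tends to zero in probability.*

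**Remark 5** The asymptotic variance of $\sigma_z\sqrt n\,\tilde\beta_2$ is $\alpha^2/\kappa$; see (A.8). The corrected tests therefore have the local power of the Wald test with known variance. For quantile regression the uncorrected profile test has zero local power, while $W^*$ is an EL version of the rank score test of [11]. The factor $\hat c$ has the form of a Bartlett correction [5, 7], but here it acts at first order.

## 5 Appendix

The statistics are unchanged when elements of $V$ are added to $y-z\beta_{20}$ or to $z$, or when $z$ is rescaled. We may therefore assume that $X=(\mathbf 1,\Xi)$, that $(\Xi,z)$ has i.i.d. $N(0,1)$ entries, that $\beta_{20}=0$ and that $y=e$. Let $V_0$ be the column space of $\Xi$. It is a uniformly distributed subspace of dimension $p-1$. We omit the argument $\beta_{20}$.

We use two published results on random subspaces.

* **Gordon's escape theorem** [10]. Let $\mathcal T$ be a closed subset of the unit sphere of $\mathbb R^n$. Suppose its Gaussian width $E\max_{a\in\mathcal T}g^\top a$, with $g\sim N(0,I)$, is at most $\sqrt k-\epsilon\sqrt n$. Then a uniformly distributed subspace of codimension $k$ meets $\mathcal T$ with probability at most $C\exp(-c\epsilon^2n)$.
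* **Concentration on $SO(n)$** [16, Chapter 5]. If $F$ is $K$-Lipschitz for the Frobenius norm, then $\Pr(|F-EF|>t)\le2\exp(-cnt^2/K^2)$ under Haar measure.

### 5.1 Proofs for the results in Section 2

**Lemma A.1** *For each $\eta>0$ there is $c>0$ such that w.h.p. $\|a_I\|\ge c\|a\|$ holds simultaneously*

* *for all $a\in V$ and $|I|\ge p+\eta n$, and*
* *for all $a\in V^\perp$ and $|I|\ge n-p+\eta n$.*

*In particular, each $a\in V$ has fewer than $p+\eta n$ coordinates with $|a_i|<c\|a\|/\sqrt n$.*

**Proof** Let $\Gamma$ be an $N\times k$ standard normal matrix with $N\le n$ and $N-k\ge\eta n/2$. For $t<1$, the unit sphere of $\mathbb R^k$ has a $t$-net of at most $(3/t)^k$ points. At each such point $b$, $\Pr(\|\Gamma b\|\le4t\sqrt n)\le C^nt^N$. Hence the smallest singular value satisfies

$$\Pr\{\sigma_{\min}(\Gamma)\le t\sqrt n,\ \|\Gamma\|\le3\sqrt n\}\le C^nt^{\eta n/2}.$$

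For small $t$ this permits a union bound over all $2^n$ index sets. Also $\|\Xi\|\le3\sqrt n$ w.h.p.

Let $a=b_0\mathbf 1+\Xi b$. Apply the bound to $\Xi_I$ projected off $\mathbf 1_I$. This gives $\sqrt n\|b\|\le C\|a_I\|$, and then

$$\sqrt n(|b_0|+\|b\|)\le C\|a_I\|. \tag{A.1}$$

The first case follows. If $a\in V^\perp$, then $\Xi_{I^c}^\top a_{I^c}=-\Xi_I^\top a_I$. Applying the bound to $\Xi_{I^c}^\top$ gives $\|a_{I^c}\|\le C\|a_I\|$. For the last assertion, take $I$ to be the set of small coordinates. ∎

**Proof of Lemma 1** Write $\hat r=e-\hat\mu\mathbf 1+\hat v$ with $\hat v\in V_0$. We shall also show that, in probability,

$$\|\hat v\|^2/n\to(1-\kappa)\alpha^2,\qquad \mathbf 1^\top\hat v/n\to0. \tag{A.2}$$

*Step 1: boundedness.* We always have $\rho(e_i-a_i)-\rho(e_i)\ge-C|a_i|$. If $|e_i|\le K$, the left side is also at least $c|a_i|-C(1+K)$. For $a=e-\hat r\in V$, optimality therefore gives

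$$c\|a\|_1\le C(1+K)n+C\|a\|\,\#\{i:|e_i|>K\}^{1/2}.$$

Lemma A.1 gives $\|a\|_1\ge c\sqrt n\|a\|$. Taking $K$ large, we get $\|a\|\le C\sqrt n$ w.h.p. By (A.1), $|\hat\mu|\le C$ and $\|\hat v\|\le C\sqrt n$ w.h.p.

*Step 2: two inequalities.* Order the observations by $e_i$ and divide them into consecutive blocks of sizes between $\sqrt n$ and $2\sqrt n$. Let $g\sim N(0,I)$ be independent of the data. Put $N(a)=\max_\pi(\pi g)^\top a$, where $\pi$ ranges over permutations within blocks.

For an independent copy $g'$ of $g$,

$$g'^\top a\le N(a)+\|a\|\min_\pi\|g'-\pi g\|.$$

Moreover $E\min_\pi\|g'-\pi g\|^2=o(n)$, by convergence of normal empirical laws in the quadratic Wasserstein distance. Thus, given $(e,g)$, the set $\{a:\|a\|=1,\ N(a)\le\theta\sqrt n\}$ has Gaussian width at most $(\theta+o_p(1))\sqrt n$. Gordon's theorem, applied to $V_0^\perp$ and to $V_0$, yields

$$N(\hat s)\ge(\sqrt\kappa-o_p(1))\sqrt n\|\hat s\|,\qquad N(\hat v)\ge(\sqrt{1-\kappa}-o_p(1))\sqrt n\|\hat v\|. \tag{A.3}$$

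*Step 3: one rearrangement serves both.* Obtain $g^*$ by arranging $g$ within each block in the order of $\hat r+\hat s$. Both $\hat r_i$ and $\hat s_i$ are nondecreasing functions of $\hat r_i+\hat s_i$. Hence $g^{*\top}\hat s=N(\hat s)$, and in each block $g^*$ is also optimal for $\hat r$ plus a constant.

On the blocks contained in $\{|e_i|\le K\}$, the vector $e$ is within distance $CKn^{1/4}$ of a vector that is constant on blocks. For every $\pi$, the remaining blocks contribute at most $Cn\Pr(|e|>K)^{1/2}+o_p(n)$ in absolute value to $(\pi g)^\top\hat v$. Letting $K\to\infty$ gives

$$g^{*\top}\hat v=N(\hat v)+o_p(n).$$

The same approximation of $e$ shows that the empirical law of $(e_i,g_i^*)$ has the same limit as that of $(e_i,g_i)$, namely the law of $(e,G)$.

*Step 4: limit points.* From any subsequence, extract a further one along which the preceding statements hold almost surely, and fix an outcome. The empirical laws of $(e_i,g_i^*,\hat v_i,\hat s_i)$ are tight. Let $(e,G,Y,S)$ have any of their limit laws, taken along a subsequence on which also $\hat\mu\to\mu$ and $\|\hat v\|/\sqrt n\to v_\infty\ge\|Y\|$.

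The graph of $\partial\rho$ is closed, so $S\in\partial\rho(e-\mu+Y)$. The arrays $\hat v_i$, $\hat v_i\hat s_i$, $g_i^*\hat s_i$ and $g_i^*\hat v_i$ are uniformly integrable under the empirical laws. From $\hat s\in V^\perp$ and (A.3) we obtain

$$ES=0,\qquad E[YS]=0,\qquad E[GS]\ge\sqrt\kappa\|S\|,\qquad E[GY]\ge\sqrt{1-\kappa}\,v_\infty .$$

If $Y=0$, then $S=\psi(e-\mu)$ is nonzero and independent of $G$, contradicting the third relation. If $S=0$, then $Y=\mu-e$, contradicting the fourth. So $S$ and $Y$ are nonzero and orthogonal. Since $\|G\|=1$, Bessel's inequality forces $v_\infty=\|Y\|$ and

$$G=\sqrt\kappa\,S/\|S\|+\sqrt{1-\kappa}\,Y/\|Y\|. \tag{A.4}$$

Set $\alpha=\|Y\|/\sqrt{1-\kappa}$ and $\gamma=\alpha\sqrt\kappa/\|S\|$. Then $T=e-\mu+\alpha G$ equals $(e-\mu+Y)+\gamma S$. Thus $S=s_\gamma(T)$ and $e-\mu+Y=r_\gamma(T)$. Gaussian integration by parts gives $E[GS]=\alpha E\Lambda/\gamma$, while (A.4) gives $E[GS]=\alpha\kappa/\gamma$. Hence (3) holds. Also $EY=0$ by (A.4).

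*Step 5: uniqueness.* Conversely, for any solution of (3), the variable $Y=\alpha G-\gamma S$ is orthogonal to $S$ and satisfies (A.4). Take two solutions built on the same $(e,G)$. There are unit vectors $N_j\perp G$ in $L^2$ such that

$$S_j/\|S_j\|=\sqrt\kappa\,G+\sqrt{1-\kappa}\,N_j,\qquad Y_j/\|Y_j\|=\sqrt{1-\kappa}\,G-\sqrt\kappa\,N_j .$$

Both $E[Y_1S_2]$ and $E[Y_2S_1]$ are positive multiples of $1-E[N_1N_2]\ge0$. On the other hand, monotonicity of $\partial\rho$ gives

$$0\le E[(R_1-R_2)(S_1-S_2)]=-E[Y_1S_2]-E[Y_2S_1].$$

So $N_1=N_2$, and $S_2$ is a positive multiple of $S_1$. Both have essential supremum $\sup\psi\in(0,\infty)$, so $S_1=S_2$.

Since $s_\gamma(t)$ has the sign of $t$, we get $(e-\mu_1)/\alpha_1=(e-\mu_2)/\alpha_2$ almost surely. Hence $\alpha_1=\alpha_2$ and $\mu_1=\mu_2$, and then $\gamma_1=\gamma_2$ by (3). All limit points in Step 4 therefore coincide. This proves the lemma and (A.2). ∎

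### 5.2 Proofs for the results in Section 3.1

For positive weights $w=\mathbf 1+\delta$, put $D(\delta)=2\sum\{\delta_i-\log(1+\delta_i)\}$. Call $(r,s)$ a *$w$-fit* if

$$r\in e+V,\qquad s_i\in\partial\rho(r_i),\qquad w\circ s\in V^\perp.$$

Among the multiples of $w$, $D$ is smallest at the one with $\sum w_i=n$, where it equals $-2\sum\log w_i$. Therefore

$$\overline W=\inf\{D(\delta):\text{some $w$-fit has }z^\top(w\circ s)=0\},\qquad \mathcal W(m)=\inf\{D(\delta):w^\top m=0\}.$$

**Lemma A.2** *Let $m$ be a random vector.*

*(i) If $|\mathbf 1^\top m|/\|m\|\to\infty$ in probability, so does $\mathcal W(m)$.*

*(ii) If $\|m\|_\infty=o_p(\|m\|)$ and $\mathbf 1^\top m=O_p(\|m\|)$, then $\mathcal W(m)=(\mathbf 1^\top m)^2/\|m\|^2+o_p(1)$.*

*(iii) Let $\rho$ be convex and coercive, $\|m\|_\infty=o_p(\|m\|)$ and $z^\top\hat s=O_p(\|m\|)$. Suppose that for each $K$, uniformly over $D(\delta)\le K$ and over all $w$-fits,*

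$$z^\top(w\circ s)=z^\top\hat s+\delta^\top m+o_p(\|m\|). \tag{A.5}$$

*Then $\overline W=(z^\top\hat s)^2/\|m\|^2+o_p(1)$.*

**Proof** Since $t-\log(1+t)\ge c\min(t^2,|t|)$, we have $\|\delta\|^2\le C(D+D^2)$. With the Cauchy–Schwarz inequality this proves (i).

Let $D(\delta)\le K$. The coordinates with $|\delta_i|>\epsilon$ contribute at most $C_K\epsilon^{-1}\|m\|_\infty$ to $|\delta^\top m|$. The other coordinates have squared norm at most $(1+\epsilon)D(\delta)$. So, uniformly,

$$|\delta^\top m|/\|m\|\le D(\delta)^{1/2}+o_p(1).$$

This gives the lower bounds in (ii) and (iii).

For the upper bounds take $\delta=\lambda m/\|m\|$. Then $D(\delta)=\lambda^2+o_p(1)$ uniformly for bounded $\lambda$. In (ii), choose $\lambda=-\mathbf 1^\top m/\|m\|$.

In (iii), let $\Phi(\lambda)$ be the set of values of $z^\top(w\circ s)/\|m\|$ over all $w$-fits. The scores of $w$-fits are the solutions of a concave dual problem, so $\Phi(\lambda)$ is a nonempty interval. Coercivity and the closed graph of $\partial\rho$ imply that $\Phi$ is locally bounded with closed graph.

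Put $\lambda_0=-z^\top\hat s/\|m\|$. By (A.5), w.h.p. $\Phi(\lambda_0-\epsilon)$ is negative and $\Phi(\lambda_0+\epsilon)$ is positive. The sets of $\lambda$ for which $\Phi(\lambda)$ meets $(-\infty,0]$ and $[0,\infty)$, respectively, are closed and cover $[\lambda_0-\epsilon,\lambda_0+\epsilon]$. They therefore intersect there, and at a common point $0\in\Phi(\lambda)$. Since $\epsilon$ is arbitrary, (iii) follows. ∎

Let $L=\operatorname{diag}(\ell_i)$ with $\ell_i\in[0,1]$. Call $L$ *$\eta$-regular* if at least $p+\eta n$ entries are at least $\eta$, and at least $n-p+\eta n$ entries are at most $1-\eta$. At least $2\eta n$ entries then lie in $[\eta,1-\eta]$. Define

$$A=M(I-L)+PL,\qquad q=A^{-1}Mz .$$

The equation $Aq=Mz$ is equivalent to

$$(I-L)q\in z+V,\qquad Lq\in V^\perp. \tag{A.6}$$

**Lemma A.3** *(i) W.h.p., $\|A^{-1}\|\le C_\eta$ for all $\eta$-regular $L$.*

*(ii) Let $L$ and $a\in[-1,1]^n$ be arbitrary measurable functions of $(X,e)$. Suppose that $L$ is $\eta$-regular w.h.p. and that $n^{-1}\operatorname{tr}L\to\kappa$ in probability. Then $\sum q_i^4=O_p(n)$, $\|q\|_\infty=O_p(\sqrt{\log n})$ and*

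$$\frac1n\sum a_iq_i^2=\nu(L)\,\frac1n\sum a_i+o_p(1),\qquad \nu(L)=\frac{\kappa}{n^{-1}\sum\ell_i(1-\ell_i)}.$$

**Proof** (i) For any $b\in\mathbb R^n$ put $u=(I-L)b$ and $u'=Lb$. The terms of $Ab=Mu+Pu'$ are orthogonal, so each has norm at most $\|Ab\|$. Hence

$$\sum\ell_i(1-\ell_i)b_i^2=u^\top u'=(Mu)^\top u'+u^\top Pu'\le2\|Ab\|\|b\|. \tag{A.7}$$

The left side is at least $\eta\sum_{\ell_i\ge\eta}u_i^2$, and also at least $\eta\sum_{\ell_i\le1-\eta}u_i'^2$. Apply Lemma A.1 to $Pu$ and to $Mu'$. This gives

$$\|u\|^2+\|u'\|^2\le C(\|Ab\|\|b\|+\|Ab\|^2).$$

Since $b=u+u'$, it follows that $\|b\|\le C\|Ab\|$.

(ii) Given $(X,e)$, $q$ is centered normal with a covariance of bounded norm. This proves the first two bounds. It also shows that $n^{-1}\sum a_iq_i^2$ has conditional variance $O(1/n)$ and conditional mean

$$F(P,L,a)=n^{-1}\operatorname{tr}\{\operatorname{diag}(a)A^{-1}MA^{-\top}\}.$$

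By (i), replacing $L$ by $(1-\epsilon)L+\epsilon\kappa I$ changes $F$ and $\nu$ by $O(\epsilon)$. It therefore suffices to treat $L$ with entries in a fixed compact subinterval of $(0,1)$.

For such $L$, (A.7) bounds $\|A^{-1}\|$ for every orthogonal projection $P$. So $F$ is bounded and Lipschitz in $(L,a)$ for the supremum norm. It is also $Cn^{-1/2}$-Lipschitz in $P$ for the Frobenius norm. In particular, we may replace $P$ by the projection $P_0$ on $V_0$.

For fixed $(L,a)$, concentration on $SO(n)$ gives

$$\Pr(|F-EF|>t)\le2\exp(-cn^2t^2).$$

A $t$-net for $(L,a)$ has only $(C/t)^{2n}$ points. Hence $\sup_{L,a}|F-EF|=o_p(1)$. This removes the dependence of $(L,a)$ on the design, and it remains to evaluate $F$ along nonrandom sequences with $n^{-1}\operatorname{tr}L\to\kappa$.

Put $d_i=\ell_i/(1-\ell_i)$, $\Omega=\operatorname{diag}(d_i)$ and

$$H=\Xi^\top\Omega\Xi,\qquad \Gamma=H^{-1}\Xi^\top\Omega^2\Xi H^{-1},\qquad B=I-\Xi H^{-1}\Xi^\top\Omega.$$

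By (A.6) for $V_0$, $(I-L)q=Bz$. Let $H_i$ and $\Gamma_i$ be computed without row $i$. The deletion formula for weighted least squares gives

$$B_{ii}=(1+d_i\xi_i^\top H_i^{-1}\xi_i)^{-1},\qquad (BB^\top)_{ii}=B_{ii}^2(1+\xi_i^\top\Gamma_i\xi_i).$$

W.h.p., all of $H^{-1}$, $H_i^{-1}$, $\Gamma$ and $\Gamma_i$ have norm at most $C/n$. The differences $H_i^{-1}-H^{-1}$ and $\Gamma_i-\Gamma$ have rank at most three. By concentration of normal quadratic forms, uniformly in $i$,

$$\xi_i^\top H_i^{-1}\xi_i=\operatorname{tr}H^{-1}+o_p(1),\qquad \xi_i^\top\Gamma_i\xi_i=\operatorname{tr}\Gamma+o_p(1).$$

Now $\operatorname{tr}B=n-p+1$, while $\sum(1+d_i)^{-1}=n(1-\kappa)+o(n)$. Comparison gives $\operatorname{tr}H^{-1}\to1$. Thus $B_{ii}=1-\ell_i+o_p(1)$, and all the $q_i$ have conditional variance $1+\operatorname{tr}\Gamma+o_p(1)$.

Finally, taking traces in the identity $B^\top\Omega B=\Omega B$ gives

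$$(1+\operatorname{tr}\Gamma)\sum\ell_i(1-\ell_i)=\sum\ell_i+o_p(n).$$

The common variance is therefore $\nu(L)+o_p(1)$. Since $F$ is bounded, $EF=\nu(L)n^{-1}\sum a_i+o(1)$. ∎

**Proof of Theorem 1** The variable $T$ has a positive density, and $S\ne0$ almost surely. Since $E\Lambda<1$, the denominator of (1) is positive. Also $\Pr(0<\Lambda<1)=0$ exactly when $\psi'$ vanishes outside $\mathcal J$. This proves the assertions about $c_P$.

Put $\hat t=\hat r+\gamma\hat s$. By Lemma 1, the empirical law of $\hat t$ tends to the law of $T$.

**Case 1: $\psi$ is not a step function.** Let $\ell_i=\ell_\gamma(\hat t_i)$. Since $E\Lambda=\kappa$ and $\Pr(0<\Lambda<1)>0$,

$$\Pr(\Lambda>0)>\kappa,\qquad \Pr(\Lambda<1)>1-\kappa .$$

Let $I_+$ be the set of $i$ for which $\ell_\gamma\ge\eta$ throughout $[\hat t_i-\eta,\hat t_i+\eta]$. Define $I_-$ in the same way with $\ell_\gamma\le1-\eta$. The function $\ell_\gamma$ is continuous off a finite set. So for small $\eta$, w.h.p.

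$$|I_+|\ge p+2\eta n,\qquad |I_-|\ge n-p+2\eta n.$$

Thus $L$ is $\eta$-regular w.h.p., and $n^{-1}\operatorname{tr}L\to\kappa$.

The relations (A.6) are the optimality conditions of the problem that defines $\check z$. Hence $\check z=(I-L)q$ exists and is unique w.h.p. Put $m=\hat s\circ\check z$. Lemmas 1 and A.3 give

$$\frac{\|m\|^2}{n}\to\frac{\kappa\,E[S^2(1-\Lambda)^2]}{E[\Lambda(1-\Lambda)]},\qquad \frac{\|\hat s\|^2}{\|m\|^2}\to c_P,\qquad \|m\|_\infty=O_p(\sqrt{\log n}).$$

By Lemma A.2(iii), it remains to prove (A.5).

*Stability of the fit.* Let $(r,s)$ be a $w$-fit with $D(\delta)\le K$. Put

$$\Delta r=r-\hat r,\qquad \Delta s=s-\hat s,\qquad \Delta t=\Delta r+\gamma\Delta s,\qquad \theta=\delta\circ s.$$

Then $\|\theta\|\le C$, $\Delta r\in V$ and $\Delta s+\theta\in V^\perp$. Each product $\Delta r_i\Delta s_i$ is nonnegative.

For $i\in I_+$ we have $\gamma|\Delta s_i|\ge\eta\min(|\Delta r_i|,\eta)$. By Lemma A.1, at least $\eta n$ indices in $I_+$ satisfy $|\Delta r_i|\ge c\|\Delta r\|/\sqrt n$. Therefore

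$$c\min(\|\Delta r\|^2,\sqrt n\|\Delta r\|)\le\Delta r^\top\Delta s=-\Delta r^\top\theta\le C\|\Delta r\|,$$

which gives $\|\Delta r\|\le C$ for large $n$.

For $i\in I_-$ we have $|\Delta r_i|\ge\eta\min(\gamma|\Delta s_i|,\eta)\ge c|\Delta s_i|$, because $\psi$ is bounded. Lemma A.1 then gives $\|\Delta s+\theta\|\le C\|(\Delta s+\theta)_{I_-}\|\le C$. Hence w.h.p. $\|\Delta s\|+\|\Delta t\|\le C$, simultaneously for all the fits considered.

*Expansion.* Let $k_i$ be the average of $\ell_\gamma$ between $\hat t_i$ and $\hat t_i+\Delta t_i$, with $k_i=\ell_i$ if $\Delta t_i=0$. Then $\gamma\Delta s=k\circ\Delta t$ and $\Delta r=(\mathbf 1-k)\circ\Delta t$. Hence

$$\gamma(I-L)\Delta s=L\Delta r+(k-\ell)\circ\Delta t .$$

By (A.6), $z-\check z\in V$ and $q^\top L\Delta r=0$. We obtain the exact identity

$$z^\top(w\circ s)-z^\top\hat s=\check z^\top(\theta+\Delta s)=\delta^\top m+\check z^\top(\delta\circ\Delta s)+\gamma^{-1}\sum q_i(k_i-\ell_i)\Delta t_i .$$

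The second term on the right is at most $C\|q\|_\infty=o_p(\sqrt n)$ in absolute value. The third is at most

$$C\Big(\sum q_i^4\Big)^{1/4}\Big(\sum|k_i-\ell_i|\Big)^{1/4}.$$

For any $\epsilon>0$, at most $C/\epsilon^2$ indices have $|\Delta t_i|>\epsilon$. The function $\ell_\gamma$ is uniformly continuous near any compact set that avoids its discontinuities. Such a set can be chosen to contain all but an arbitrarily small fraction of the $\hat t_i$, w.h.p. Hence $\sum|k_i-\ell_i|=o_p(n)$ uniformly over the fits, and the third term is $o_p(\sqrt n)$. This proves (A.5).

**Case 2: $\psi$ is a step function.** Now $\Lambda\in\{0,1\}$ and $\Pr(\Lambda=1)=\kappa$. Let

$$\mathcal H=\{i:[\hat s_i-n^{-1/4},\hat s_i+n^{-1/4}]\subset\partial\rho(\hat r_i)\}.$$

By Lemma 1, $|\mathcal H|/n\to\kappa$. For $i\notin\mathcal H$, $\hat s_i$ is within $n^{-1/4}$ of one of the finitely many slopes of $\rho$. These slopes are nonzero, so $|\hat s_i|\ge c$ outside $\mathcal H$.

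Fix $\epsilon\in(0,1/2)$ and apply Lemma A.3 with $\ell_i=(1-\epsilon)1\{i\in\mathcal H\}+\epsilon\kappa$. By (A.6), the vector $u=Lq$ lies in $V^\perp$ and satisfies

$$z^\top u=\sum\ell_i(1-\ell_i)q_i^2=\kappa n+o_p(n),\qquad \|u_{\mathcal H^c}\|^2\le2\epsilon\,z^\top u .$$

Let $\lambda=z^\top\hat s/z^\top u$, so that $\|\lambda u\|_\infty=o_p(n^{-1/4})$. Define

$$(s_i,w_i)=(\hat s_i-\lambda u_i,\ 1)\ \text{ for } i\in\mathcal H,\qquad (s_i,w_i)=(\hat s_i,\ 1-\lambda u_i/\hat s_i)\ \text{ for } i\notin\mathcal H .$$

W.h.p. $w>0$ and $s_i\in\partial\rho(\hat r_i)$. The vector $w\circ s=\hat s-\lambda u$ is orthogonal to $V$ and to $z$. Therefore, w.h.p.,

$$\overline W\le D(w-\mathbf 1)\le C\lambda^2\|u_{\mathcal H^c}\|^2\le C\epsilon Z_n^2,$$

where $C$ does not depend on $\epsilon$. Hence $\overline W=o_p(1)$. ∎

**Proof of Proposition 1** We have $R-e=-\mu+\alpha G-\gamma S$ and $\|\gamma S\|=\alpha\sqrt\kappa$. Also $E[(R-e)S]=0$, by the proof of Lemma 1. Since $E\psi(e)=0$,

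$$E[(R-e)\{S-\psi(e)\}]=\gamma E[S\psi(e)]\le C\alpha\sqrt\kappa .$$

The integrand on the left is nonnegative.

Suppose that $\alpha+|\mu|\ge2\eta>0$ along a sequence $\kappa\to0$. Take $\mu\le0$, the other case being symmetric. The event $\{-\eta<e<0,\ G>2,\ |\gamma S|\le\alpha\}$ has probability bounded away from zero. On it, $R-e\ge\alpha+|\mu|$ and $S-\psi(e)\ge\psi(\eta)>0$. This contradicts the last display.

Hence $\alpha\to0$ and $\mu\to0$. It follows that $S\to\psi(e)$ in $L^2$ and that $\gamma\to0$. Since $E\Lambda\to0$, the second factor of (1) tends to one.

The density $f_T$ of $T$ tends uniformly to $f$. Along the graph of $\partial\rho$ we have $\ell_\gamma(t)\,dt=\gamma\,ds$. Thus

$$\frac{E\Lambda}{\gamma}=\int_{\text{graph}} f_T(r+\gamma s)\,ds\to\int f\,d\psi,$$

$$\frac{E[\Lambda(1-\Lambda)]}{\gamma}=\int\frac{f_T(r+\gamma\psi(r))\,\psi'(r)}{1+\gamma\psi'(r)}\,dr\to\int f\psi'\,dr .$$

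The first limit is positive by Condition 3 and $f(0)>0$. Taking the ratio completes the proof. ∎

### 5.3 Proofs for the results in Sections 3.2 and 4

Let $Q$ be the projection on the orthogonal complement of $\mathbf 1$ in the column space of $(X,z)$. It has rank $p$. The beta law of normal leverages gives

$$\max_i|Q_{ii}-\kappa|=o_p(1),\qquad \max_i|M_{ii}-(1-\kappa)|=o_p(1).$$

**Proof of Theorem 2** The pair $(\tilde r,\tilde s)$ is a function of $(Q,e)$, and Lemma 1 and (A.2) apply to it. By rotational invariance, the direction of $z^*$ given $(Q,e)$ is uniform in the range of $Q$. Also $\|z^*\|^2/n\to1-\kappa$. We may therefore write $z^*=\lambda_nQg$, where $g\sim N(0,I)$ is independent of $(Q,e)$ and $\lambda_n\to\{(1-\kappa)/\kappa\}^{1/2}$.

It follows that $\sum z_i^{*4}=O_p(n)$. A calculation of the conditional mean and variance shows that, for bounded $a_i$ depending on $(Q,e)$,

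$$n^{-1}\sum a_iz_i^{*2}=(1-\kappa)\,n^{-1}\sum a_i+o_p(1).$$

Next, $\tilde\beta_2=z^{*\top}(e-\tilde r)/\|z^*\|^2$, and (A.2) gives $\|Q(e-\tilde r)\|^2/n\to(1-\kappa)\alpha^2$. Hence

$$\sqrt n\,\tilde\beta_2\to N(0,\alpha^2/\kappa). \tag{A.8}$$

Since $\tilde s^\top z^*=0$, the vector $m$ in (2) satisfies

$$\mathbf 1^\top m=\sum\{\psi(\tilde r_i+\tilde\beta_2z_i^*)-\tilde s_i\}z_i^*. \tag{A.9}$$

(i) Here $R$ has no atoms, and $\|\tilde\beta_2z^*\|_\infty=o_p(1)$. So (A.9) equals $\tilde\beta_2\sum k_iz_i^{*2}$, where the difference quotients $k_i$ are bounded and $\sum|k_i-\psi'(\tilde r_i)|=o_p(n)$. We set $\psi'=0$ on $\mathcal J$ for this purpose. Therefore

$$\mathbf 1^\top m=n\tilde\beta_2\{(1-\kappa)E\psi'(R)+o_p(1)\},\qquad \|m\|^2/n\to(1-\kappa)ES^2 .$$

By Lemma A.2(ii) and (A.8), the limit of $\widetilde W$ is $\chi_1^2$ multiplied by

$$\frac{(1-\kappa)\alpha^2\{E\psi'(R)\}^2}{\kappa\,ES^2}.$$

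This equals $c_C$, by (3) and the identity $\gamma\psi'(R)=\Lambda/(1-\Lambda)$.

(ii) The variable $T$ has a positive density. So for some $\eta>0$, w.h.p. at least $\eta n$ indices satisfy $[\tilde s_i-\eta,\tilde s_i+\eta]\subset\partial\rho(\tilde r_i)$. Call this set $\mathcal H$.

Every nonzero term in (A.9) has the sign of $\tilde\beta_2$, which is nonzero w.h.p. The terms in $\mathcal H$ have absolute value at least $\eta|z_i^*|$. Thus w.h.p.

$$|\mathbf 1^\top m|\ge\eta\|z^*_{\mathcal H}\|^2/\|z^*\|_\infty\ge cn/\|z^*\|_\infty .$$

Since $\|z^*\|_\infty=O_p(n^{1/4})$ and $\|m\|=O_p(\sqrt n)$, Lemma A.2(i) applies. ∎

**Proof of Corollary 1** As $\psi$ is bounded, $\Lambda$ is not constant. Strict Jensen inequalities give

$$E\frac{\Lambda}{1-\Lambda}>\frac{\kappa}{1-\kappa},\qquad E[\Lambda(1-\Lambda)]<\kappa(1-\kappa).$$

The first proves $c_C>(1-\kappa)^{-1}$. Under the additional assumption, $S^2$ and $(1-\Lambda)^2$ are almost surely nondecreasing functions of $|T|$. Hence

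$$E[S^2(1-\Lambda)^2]\ge ES^2\,E(1-\Lambda)^2\ge(1-\kappa)^2ES^2.$$

Substitution in (1) gives $c_P<(1-\kappa)^{-1}$. ∎

**Proof of Theorem 3** Here $\hat r=\hat s=Me$, and the vector in (2) is $m=\hat r\circ z^*$. We may center $e$, since $M\mathbf 1=0$. Moment calculations give $\sum\hat r_i^4=O_p(n)$ and $\|\hat r\|^2/n\to(1-\kappa)\operatorname{Var}(e)$.

Given $(X,e)$, $\|m\|^2$ has mean $\sum M_{ii}\hat r_i^2$ and variance at most $2\sum\hat r_i^4$. Hence $\|m\|^2/\|\hat r\|^2\to1-\kappa$. Also

$$\|m\|_\infty\le\|\hat r\|_\infty\|z^*\|_\infty=O_p(n^{1/4}\sqrt{\log n}).$$

Since $\mathbf 1^\top m=z^\top\hat s$, Lemma A.2(ii) proves the claim for $\widetilde W$.

For a $w$-fit, the weighted normal equations give

$$z^\top(w\circ s)=z^\top\hat s+\delta^\top m-(\delta\circ z^*)^\top X\{X^\top\operatorname{diag}(w)X\}^{-1}X^\top(\delta\circ\hat r).$$

When $D(\delta)\le K$, the weights are bounded away from zero. The last term is then at most $C_K\|z^*\|_\infty\|\hat r\|_\infty=o_p(\sqrt n)$ in absolute value. Lemma A.2(iii) proves the claim for $\overline W$. ∎

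**Proof of Theorem 4** (i) For $m=\hat s\circ z^*$ we have $\mathbf 1^\top m=z^\top\hat s$. As in the preceding proof, $\|m\|^2/\|\hat s\|^2\to1-\kappa$ and $\|m\|_\infty=o_p(\sqrt n)$. Lemma A.2(ii) gives the result for $W^*$. The remaining assertions follow from Case 1 in the proof of Theorem 1 and from $\|z^*\|^2/(n-p)\to1$.

(ii) In the normalized model, the alternative replaces $e$ by $e+hz/\sqrt n$. Let $f$ be the error density and $\varphi=-f'/f$. Finite Fisher information implies that, under the hypothesis, the log likelihood ratio is

$$hn^{-1/2}\sum z_i\varphi(e_i)-\tfrac12h^2E\varphi(e)^2+o_p(1).$$

The alternatives are thus contiguous. The $o_p(1)$ statements in (i) and in Theorem 1 remain valid under them.

Under the hypothesis and given $(X,e)$, the variables $Z_n$ and $n^{-1/2}\sum z_i\varphi(e_i)$ are jointly normal. Approximate $\varphi$ in $L^2$ by bounded continuous functions and apply Lemma 1. Their covariance then tends to

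$$\frac{E[S\varphi(e)]}{\|S\|}=\frac{Es_\gamma'(T)}{\|S\|}=\frac{\kappa}{\gamma\|S\|}=\frac{\sqrt\kappa}{\alpha}.$$

By Le Cam's third lemma, $Z_n\to N(h\sqrt\kappa/\alpha,1)$ under the alternatives. ∎
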